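\documentclass{article}

\usepackage[letterpaper,top=2cm,bottom=2cm,left=3cm,right=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{\bf Theorem}
\newtheorem{assumption}{\bf Assumption}
\newtheorem{lemma}{\bf Lemma}
\newtheorem{proposition}{\bf Proposition}
\newtheorem{corollary}{\bf Corollary}
\newcommand{\E}{\mathbb{E}}

\title{A Short Convergence Proof for Debiasing FedAvg \\ under Correlated Client Participation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In cross-device federated learning (FL), clients join training at unequal and unknown rates, and a minimum separation rule makes their participation dependent over time. Sun et al.\ model this by a Markov chain and remove the resulting bias of Federated Averaging (FedAvg) by dividing each client's stepsize by its empirical participation frequency. Their main theorem bounds the expected squared gradient norm after $T$ rounds by $\tilde{\mathcal{O}}(\tau/\sqrt{T})+\mathcal{O}(1/T)$, where $\tau$ is the mixing time. This paper gives a short, self-contained proof of that theorem. We analyze the algorithm along a fixed participation sequence, on which a long window of rounds acts as a single inexact gradient step, and take an expectation only at the end. The argument does not need the almost sure lower bound on the empirical frequencies that the original proof uses and that fails in this model. It also removes the logarithmic factors, and with a larger stepsize it gives the rate $\mathcal{O}(\sqrt{\tau/T})$ for large $T$.
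\end{abstract}

\section{Introduction}

FedAvg \cite{mcmahan} trains a shared model by letting a small batch of clients take local gradient steps in each round and averaging the results. When some clients are available more often than others, it drifts towards their objectives. Deployed systems also make a client rest for several rounds after each participation \cite{xu}, so successive batches are not independent.

Sun, Zhang, Xu, Joshi, Sharma and Wei \cite{sun} describe both effects by a Markov chain. They propose Debiasing FedAvg, in which a client multiplies its stepsize by a weight inversely proportional to its own empirical participation frequency. Their main result \cite[Theorem 3]{sun} states that this method approaches stationarity for the unbiased objective at the rate $\tilde{\mathcal{O}}(\tau/\sqrt{T})+\mathcal{O}(1/T)$, with no bounded gradient assumption.\footnote{All references to \cite{sun} are to the arXiv version.}

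Their proof, the only one we know of, works in expectation round by round. It conditions on the state about $\tau\log T$ rounds earlier, splits the descent term into four parts, and controls these through four auxiliary lemmas \cite[Appendix E]{sun}. It then needs a covariance calculation for the frequencies, a moment bound for their reciprocals, and a lemma to decouple the weights from the gradients \cite[Appendix G]{sun}. It also relies on the weights being bounded almost surely by a constant, which is not the case (see Section \ref{sec_alg}).

In this paper we prove the theorem for the same algorithm under the same assumptions, without these steps. Our contributions are as follows:
\begin{enumerate}
    \item We reduce the optimization analysis to two elementary deterministic lemmas. One bounds the growth of the iterates under arbitrary weights. The other shows that a window of rounds with moderate weights is one inexact gradient step.
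    \item We handle all the randomness, including the unbounded weights, by one maximal inequality for Markov chains, which we derive in a few lines from the Azuma--Hoeffding inequality.
    \item We obtain a stronger conclusion. The bound holds for every $T\ge1$ and has no logarithmic factor, and a larger stepsize improves $\tau$ to $\sqrt{\tau}$ when $T$ is large.
\end{enumerate}
The use of windows is classical in stochastic approximation, and our version is closest to that of Koloskova et al.\ \cite{koloskova}. Appendix \ref{apx_related} describes the origin of each ingredient.

\textbf{Notations:}
We write $[N]=\{1,\dots,N\}$, and $\Vert\cdot\Vert$ and $\Vert\cdot\Vert_1$ for the Euclidean and $l_1$ norms. Rounds are numbered from $1$, so our round $t$ is round $t-1$ in \cite{sun}. The relation $a\lesssim b$ means $a\le Cb$, where $C$ depends only on the number $\kappa$ defined in \eqref{eq_pi}, and does so polynomially.

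\section{Problem formulation}

A server and $N$ clients wish to solve
\begin{equation*}
    \min_{x\in\mathbb{R}^d}~~F(x):=\frac1N\sum_{i=1}^N f_i(x),
\end{equation*}
where client $i$ holds $f_i$. Training starts from a point $x_1$. As is implicit in \cite{sun}, $F^*:=\inf F$ is finite, and we put $\Delta=F(x_1)-F^*$. The two assumptions below are those of \cite{sun}.

\begin{assumption}\label{as_het}
    $\Vert\nabla f_i(x)-\nabla F(x)\Vert\le G$ for all $x$ and all $i\in[N]$.
\end{assumption}

\begin{assumption}\label{as_smooth}
    For all $i\in[N]$, the gradient $\nabla f_i$ is $L$-Lipschitz.
\end{assumption}

\paragraph{Participation with minimum separation.}
Let $N=MB$, where $B$ is the batch size, and fix a minimum separation $R$ with $0\le R\le M-2$. A client is \emph{available} if it took part in none of the previous $R$ rounds. In round $t$, an ordered batch $S_t$ of $B$ distinct available clients is drawn with probability proportional to $\sum_{i\in S_t}p_i$. The numbers $p_i>0$ are arbitrary and unknown.

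\section{The participation chain and its properties}

Put $Y_t=(S_t,\dots,S_{t-R+1})$ if $R\ge1$, and $Y_t=S_t$ if $R=0$. This is a finite Markov chain, and we let $P$ be its transition matrix. The law of $Y_1$ is arbitrary. The following fact from \cite{sun} serves only to show that the quantities in the theorem are well defined. We include a proof in Appendix \ref{apx_MC}.

\begin{lemma}\label{lem_ergodic}
    Some power of $P$ has only positive entries.
\end{lemma}

Thus the chain has a unique stationary distribution $\zeta$, which is positive, and a finite mixing time
\[
    \tau:=\min\big\{k\ge1:\ \max_y\Vert P^k(y,\cdot)-\zeta\Vert_{TV}\le1/4\big\}.
\]
The long-run share of client $i$ and the imbalance between the shares are
\begin{equation}\label{eq_pi}
    \pi_i:=\frac1B\,\mathbb{P}_{Y_t\sim\zeta}(i\in S_t)>0,\qquad
    \kappa:=\max_{i\in[N]}\max\Big\{N\pi_i,\frac1{N\pi_i}\Big\}.
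\end{equation}
Our convergence proof uses nothing else about the model. It applies whenever $S_t$ is a function of a finite Markov chain with $\tau<\infty$ and all $\pi_i>0$.\footnote{For example, a system that starts with every client available is covered by adding the histories shorter than $R$ as transient states. This at most doubles $\tau$, because $Y_{t+k}$ still reveals $S_t$ when $k<R$, so that $\tau\ge R$.}

The next lemma is our only probabilistic estimate (see Appendix \ref{apx_MC} for the proof).

\begin{lemma}\label{lem_max}
    Let $\psi$ map the states into the unit ball of a Euclidean space, and let $\bar\psi$ be its mean under $\zeta$. For any $\ell\ge1$ and any law of $Y_1$, the variable $\xi=\max_{k\le\ell}\Vert\sum_{t=1}^k(\psi(Y_t)-\bar\psi)\Vert$ satisfies
    \[
        \E\exp\Big(\frac{\xi^2}{800\,\tau\ell}\Big)\le4
        \qquad\text{and}\qquad \E\,\xi^2\le1200\,\tau\ell .
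    \]
\end{lemma}

\section{Convergence of Debiasing FedAvg}\label{sec_alg}

Algorithm \ref{alg} is the method of \cite{sun}. We write $\eta=\alpha K$ for the nominal stepsize of a whole round.

\begin{algorithm}[ht]
\caption{Debiasing FedAvg \cite{sun}}\label{alg}
\begin{algorithmic}[1]
    \STATE {\bfseries Input:} $x_1$, stepsize $\alpha>0$, number of local steps $K$, number of rounds $T$
    \FOR{$t=1,\dots,T$}
        \FOR{$i\in S_t$ in parallel}
            \STATE Let $n_t^i=|\{s\in[t]: i\in S_s\}|$, $\lambda_t^i=n_t^i/(tB)$ and $\nu_t^i=1/(N\lambda_t^i)$.
            \STATE From $x_{t,0}^i=x_t$, compute $x_{t,k+1}^i=x_{t,k}^i-\alpha\nu_t^i\nabla f_i(x_{t,k}^i)$ for $k=0,\dots,K-1$.
        \ENDFOR
        \STATE $x_{t+1}=\frac1B\sum_{i\in S_t}x_{t,K}^i$
    \ENDFOR
    \STATE {\bfseries Output:} $\tilde x_T$, chosen uniformly from $x_1,\dots,x_T$
\end{algorithmic}
\end{algorithm}

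The weight $\nu_t^i$ estimates the ideal weight $\nu_*^i:=1/(N\pi_i)$. There are two difficulties. First, the weights, the batches and the iterates are all dependent. Second, the weights are unbounded. At least $2B$ clients are available in every round, so for $t\ge R+2$ there is a positive probability that client $i$ is passed over in rounds $2,\dots,t-1$ and selected in round $t$. In that case $\nu_t^i\ge t/(2M)$. Hence the constant $a_0>0$ with $\lambda_t^i\ge a_0$ almost surely, invoked in \cite[Appendix G]{sun}, does not exist, and a local step can be too long to be stable.

We deal with both difficulties by fixing the participation sequence. After a random burn-in time, every weight is within a factor of two of its ideal value. Before that time we only bound how fast the iterates can grow. Since $\nu_t^i$ is inversely proportional to the count $n_t^i$, the early weights add up like a harmonic series, and the cost of the burn-in is a factor with bounded expectation. After that time, each window of about $1/(\eta L)$ rounds is one inexact gradient step on $F$. This gives the following result (see Appendix \ref{apx_main} for the proof).

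\begin{theorem}\label{thm_main}
    Let Assumptions \ref{as_het} and \ref{as_smooth} hold, and suppose that
    \begin{equation}\label{eq_step}
        \eta L\tau\le\frac{10^{-4}}{\kappa^2NM\log^2(4NT)} .
    \end{equation}
    Then the output of Algorithm \ref{alg} satisfies
    \[
        \E\Vert\nabla F(\tilde x_T)\Vert^2\lesssim\frac{L\Delta+G^2}{\eta LT}+\eta L\tau G^2 .
    \]
\end{theorem}

\begin{corollary}[Theorem 3 of \cite{sun}]\label{cor_main}
    Let Assumptions \ref{as_het} and \ref{as_smooth} hold and fix any $c>0$. For all $0\le R\le M-2$, $T\ge1$ and $q\ge1$, Algorithm \ref{alg} with $\alpha=c/(q\tau K\sqrt T)$ satisfies
    \[
        \E\Vert\nabla F(\tilde x_T)\Vert^2\le C_1\frac{q\tau}{\sqrt T}+\frac{C_2}{T}.
    \]
    Here $C_1$ depends only on $c,L,G,\Delta,\kappa$, and $C_2$ depends only on these and $N$. The second term can be dropped if $T\ge T_0(c,L,\kappa,N)$, and $T_0=1$ if $c$ is small enough in terms of $L,\kappa,N$.
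\end{corollary}

Taking $q=1$ gives the stepsize in the statement of \cite[Theorem 3]{sun}, and $q$ of order $\log T$ gives the one in its proof. The restriction $T>c^\dagger\tau\log\tau$ made there is not needed. Theorem \ref{thm_main} also allows $\eta=1/(L\sqrt{\tau T})$ once $T$ is large enough for \eqref{eq_step} to hold. The bound is then of order $(L\Delta+G^2)\sqrt{\tau/T}$, which matches the leading dependence on $\tau$ and $T$ known for Markov-sampling SGD without debiasing \cite{even}.

The leading constant $C_1$ does not involve the number of clients. Some dependence on $N$ in $C_2$ and $T_0$ is unavoidable. Indeed, take $R=0$, equal $p_i$'s and identical $f_i$'s, so that $\tau=\kappa=1$. Since $\nu_t^i\le t/M$, the iterates stay arbitrarily close to $x_1$ when $T$ is fixed and $M\to\infty$.

The same window argument recovers the upper bound of \cite[Theorem 1]{sun} for vanilla FedAvg, without the bounded gradient assumption made there (see Appendix \ref{apx_fedavg} for the proof).

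\begin{proposition}\label{prop_fedavg}
    Let Assumptions \ref{as_het} and \ref{as_smooth} hold, let $\eta L\le1/4$, and replace every $\nu_t^i$ in Algorithm \ref{alg} by $1$. Then, for an absolute constant $C$,
    \[
        \E\Vert\nabla F(\tilde x_T)\Vert^2\le C\Big(\frac{\Delta}{\eta T}+\eta L\tau G^2+\frac{\tau G^2}{T}+G^2\big\Vert\pi-\tfrac1N\mathbf 1\big\Vert_1^2\Big).
    \]
\end{proposition}

\section{Conclusion}

We have derived the convergence of Debiasing FedAvg from a growth bound, a descent inequality for windows of rounds, and a maximal inequality. The first two hold on every participation sequence, so the weights never have to be decoupled from the iterates, and they need not be bounded or clipped. We have not tried to optimize the dependence on $\kappa$ and $N$.

\appendix

\section{Related work}\label{apx_related}

\paragraph{Unknown and correlated participation.}
The model, the algorithm and the theorem reproved here are due to Sun et al.\ \cite{sun}. Wang and Ji \cite{wang22} analyze a variant of FedAvg over intervals of several rounds. They cover Markovian participation when the weights sum to one in each round and have the same mean for all clients. Their later method FedAU \cite{wang24} learns the weights online. It keeps them bounded by a cutoff and is analyzed under independent participation.

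\paragraph{Analysis over windows.}
Grouping iterations into windows of constant total stepsize, and controlling the largest partial sum of the noise in each, comes from the ODE method \cite{kushner}. See \cite{tadic,qiu} for its use in nonconvex optimization. Koloskova et al.\ \cite{koloskova} obtain finite-time bounds for SGD with an arbitrary data order from windows of length $\Theta(1/(\eta L))$, measuring the noise by its partial sums at a fixed point. Lemma \ref{lem_window} is a pathwise form of this idea that allows local steps and history-dependent weights. What we add is that form and its combination with the harmonic-sum treatment of the burn-in.

\paragraph{Markov sampling.}
Conditioning on the state one mixing time earlier, as in \cite{sun}, is the usual approach to Markov-sampling SGD \cite{even}. Lemma \ref{lem_max} is an inequality of a known type, and we claim no novelty for it. Its proof uses the Poisson equation as in Glynn and Ormoneit \cite{glynn}, and groups the steps into blocks of length $\tau$ as in Paulin \cite{paulin}.

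\section{Preliminaries and proofs of Lemmas \ref{lem_ergodic} and \ref{lem_max}}\label{apx_MC}

Besides the convergence theorem for finite Markov chains, we quote two standard facts. The first is that, for all $k\ge0$ \cite[Section 4.5]{levin},
\begin{equation}\label{eq_mix}
    \max_y\Vert P^k(y,\cdot)-\zeta\Vert_{TV}\le2^{-\lfloor k/\tau\rfloor}.
\end{equation}
The second is the Azuma--Hoeffding inequality in a Euclidean space \cite[Theorem 3.5]{pinelis}. If $V_0=0,V_1,\dots,V_n$ is a martingale with $\Vert V_j-V_{j-1}\Vert\le a$ for all $j$, then for all $r\ge0$,
\begin{equation}\label{eq_azuma}
    \mathbb{P}\Big(\max_{j\le n}\Vert V_j\Vert\ge r\Big)\le2\exp\Big(-\frac{r^2}{2na^2}\Big).
\end{equation}

\begin{proof}[Proof of Lemma \ref{lem_ergodic}]
    For $R=0$, the matrix $P$ itself is positive. For $R\ge1$, represent a state by a queue of all $N$ clients whose last $RB$ places hold $S_{t-R+1},\dots,S_t$. The first $2B$ clients are available. So the following move is a transition of positive probability: reorder the first $2B$ clients in any way, then select the first $B$ and send them to the back. Without reordering, $M$ moves restore the queue, and any two neighbors are together among the first $2B$ before one of these moves. Hence $M$ moves can realize the identity or any adjacent transposition, and exactly $MN^2$ moves lead from any queue to any other.
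\end{proof}

\begin{proof}[Proof of Lemma \ref{lem_max}]
    Since $\xi\le2\ell$, we may assume $\ell\ge\tau$. Let $\varphi=\psi-\bar\psi$ and $h=\sum_{k\ge0}P^k\varphi$. By \eqref{eq_mix}, $\Vert P^k\varphi\Vert\le2\cdot2^{-\lfloor k/\tau\rfloor}$ at every state. So $\Vert h\Vert\le4\tau$ and $h-Ph=\varphi$. Consider the martingale
    \[
        U_k=\sum_{t=1}^k\big(h(Y_{t+1})-Ph(Y_t)\big)=\sum_{t=1}^k\varphi(Y_t)+h(Y_{k+1})-h(Y_1).
    \]
    The second expression shows that the martingale $V_j=U_{j\tau}$ has increments of norm at most $10\tau$, and that $\sum_{t\le k}\varphi(Y_t)$ is within $10\tau$ of $V_{\lfloor k/\tau\rfloor}$. Thus $\xi^2\le2V_*^2+200\tau\ell$, where $V_*=\max_{j\le\ell/\tau}\Vert V_j\Vert$. By \eqref{eq_azuma}, $\mathbb{P}(V_*\ge r)\le2e^{-r^2/(200\tau\ell)}$, and therefore
    \[
        \E e^{\xi^2/(800\tau\ell)}\le e^{1/4}\,\E e^{V_*^2/(400\tau\ell)}\le e^{1/4}\Big(1+\int_1^\infty\frac{2}{u^2}\,du\Big)\le4 .
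    \]
    The bound on $\E\xi^2$ follows by Jensen's inequality.
\end{proof}

\section{Intermediate lemmas}

The two lemmas of this section are deterministic. They hold under Assumptions \ref{as_het} and \ref{as_smooth} for any batches $S_t$ and any positive weights $\nu_t^i$. Recall that $L$-smoothness gives, for $0<\gamma\le1/L$ and any vector $\epsilon$,
\begin{equation}\label{eq_descent}
    F\big(x-\gamma(\nabla F(x)+\epsilon)\big)\le F(x)-\frac\gamma2\big(\Vert\nabla F(x)\Vert^2-\Vert\epsilon\Vert^2\big).
\end{equation}
In particular $\Vert\nabla F(x_1)\Vert\le\sqrt{2L\Delta}$. Define
\[
    H(x):=\sqrt{2L\Delta}+G+L\Vert x-x_1\Vert .
\]

\begin{lemma}[Growth]\label{lem_growth}
    For all $x$, both $\Vert\nabla F(x)\Vert^2$ and $2L(F(x)-F^*)$ are at most $H(x)^2$. Moreover,
    \[
        H(x_{t+1})\le H(x_t)\exp\big(\eta L\max_{i\in S_t}\nu_t^i\big).
    \]
\end{lemma}

\begin{proof}
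    With $r=\Vert x-x_1\Vert$, smoothness gives $\Vert\nabla F(x)\Vert\le\sqrt{2L\Delta}+Lr$ and $F(x)-F^*\le\Delta+\sqrt{2L\Delta}\,r+Lr^2/2$. This proves the first claim and also shows $\Vert\nabla f_i(x)\Vert\le H(x)$. So each of the $K$ local steps of client $i$ multiplies $H$ by at most $1+\alpha L\nu_t^i$. Since $H$ is convex, averaging over $S_t$ gives the second claim.
\end{proof}

\begin{lemma}[One window]\label{lem_window}
    Let $I=\{s,\dots,s+\ell-1\}$ and $v\ge1$. Suppose that $\eta Lv\ell\le1/4$, and that $1/v\le\nu_t^i\le v$ for all $t\in I$ and $i\in S_t$. Put $b_i=\nabla f_i(x_s)-\nabla F(x_s)$ and
    \[
        D_I=vG+\max_{k\in I}\Big\Vert\sum_{t=s}^k\frac1B\sum_{i\in S_t}\nu_t^ib_i\Big\Vert .
    \]
    Then
    \[
        \sum_{t\in I}\Vert\nabla F(x_t)\Vert^2\le\frac{8v}{\eta}\big(F(x_s)-F(x_{s+\ell})\big)+\frac{11v^2D_I^2}{\ell}.
    \]
\end{lemma}

\begin{proof}
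    Let $W=\sum_{t\in I}\frac1B\sum_{i\in S_t}\nu_t^i$, so that $\ell/v\le W\le v\ell$. Put $g=\Vert\nabla F(x_s)\Vert$ and $\delta=D_I/W$. Let $\rho$ be the largest distance from $x_s$ to a local iterate $x_{t,k}^i$ with $t\in I$. Every gradient that client $i$ evaluates in the window equals $\nabla F(x_s)+b_i$ up to an error of norm at most $L\rho$.

    A local iterate is reached from $x_s$ by at most $\ell-1$ complete rounds, followed by at most $K$ steps of one client. The terms $b_i$ of the complete rounds contribute at most $\eta(D_I-vG)$ to the distance, and those of the final steps at most $\eta vG$. Hence $\rho\le\eta v\ell(g+L\rho)+\eta W\delta$. As $\eta LW\le\eta Lv\ell\le1/4$, this gives
    \begin{equation}\label{eq_rho}
        L\rho\le(g+\delta)/3 .
    \end{equation}

    Adding up all $\ell$ rounds, we find $x_{s+\ell}=x_s-\eta W(\nabla F(x_s)+\epsilon)$ with $\Vert\epsilon\Vert\le\delta+L\rho\le(g+4\delta)/3$. Thus $\Vert\epsilon\Vert^2\le(g^2+8\delta^2)/3$, and \eqref{eq_descent} with $\gamma=\eta W$ yields
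    \[
        Wg^2\le\frac3\eta\big(F(x_s)-F(x_{s+\ell})\big)+4W\delta^2 .
    \]
    By \eqref{eq_rho} again, $\Vert\nabla F(x_t)\Vert^2\le(g+L\rho)^2\le(8g^2+\delta^2)/3$ for each of the $\ell\le vW$ rounds $t\in I$. Therefore
    \[
        \sum_{t\in I}\Vert\nabla F(x_t)\Vert^2\le\frac{vW(8g^2+\delta^2)}{3}\le\frac{8v}{\eta}\big(F(x_s)-F(x_{s+\ell})\big)+11vW\delta^2 .
    \]
    Finally, $W\delta^2=D_I^2/W\le vD_I^2/\ell$.
\end{proof}

\section{Convergence analysis of Algorithm \ref{alg}}\label{apx_main}

\subsection{Proof of Theorem \ref{thm_main}}

Let $v=2\kappa$ and $\Lambda=\log(4NT)$, so that $1\le\sum_{n\le T}1/n\le\Lambda$. Define the random variables
\[
    Z=\max_{i\in[N],\,t\in[T]}\sqrt t\,\Big|\frac{\lambda_t^i}{\pi_i}-1\Big|,\qquad \sigma=4Z^2,\qquad A=\eta LB\Lambda\sigma .
\]
Here $\sigma$ is the burn-in time. For $\sigma\le t\le T$ we have $|\lambda_t^i/\pi_i-1|\le1/2$, and hence
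\begin{equation}\label{eq_weights}
    \frac1v\le\nu_t^i\le v,\qquad |\nu_t^i-\nu_*^i|=\nu_t^i\Big|1-\frac{\lambda_t^i}{\pi_i}\Big|\le\frac{vZ}{\sqrt t}.
\end{equation}
Let $m=\lfloor1/(4v\eta L)\rfloor$, which is at least $1$ by \eqref{eq_step}. Cut $[T]$ into consecutive windows of $m$ rounds, of which the last may be shorter. Call a window \emph{late} if its first round is at least $\sigma$. Let $t_*$ be the first round of the first late window, or $T+1$ if there is none.

\paragraph{The rounds before $t_*$.}
If the $n$-th participation of a client falls in a round $t<\sigma$, its weight is $tB/(Nn)\le\sigma B/(Nn)$. Summing over $n$ and over the $N$ clients, the weights used before time $\sigma$ add up to at most $\sigma B\Lambda=A/(\eta L)$. At most $m$ further rounds precede $t_*$, and their weights are at most $v$. Lemma \ref{lem_growth} therefore gives
\[
    H(x_t)\le e^{A+1}H(x_1)\qquad\text{for all }t\le t_* .
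\]
The number of rounds before $t_*$ is at most $\sigma+m\le(A+1)/(\eta L)\le e^A/(\eta L)$. By the first claim of Lemma \ref{lem_growth},
\begin{equation}\label{eq_early}
    \sum_{t<t_*}\Vert\nabla F(x_t)\Vert^2+\frac{8v}{\eta}\big(F(x_{t_*})-F^*\big)\lesssim e^{3A}\,\frac{L\Delta+G^2}{\eta L}.
\end{equation}

\paragraph{The late windows.}
For any window $I$ with first round $s$, take $b_i$ as in Lemma \ref{lem_window} and put
\[
    \xi_I=\max_{k\in I}\Big\Vert\sum_{t=s}^k\frac1B\sum_{i\in S_t}\nu_*^ib_i\Big\Vert .
\]
If $I$ is late, then \eqref{eq_weights} shows that Lemma \ref{lem_window} applies and that $D_I\le vG+\xi_I+vGZ\sum_{t\in I}t^{-1/2}$. By the Cauchy--Schwarz inequality,
\[
    \frac{D_I^2}{|I|}\lesssim G^2+\frac{\xi_I^2}{|I|}+G^2Z^2\sum_{t\in I}\frac1t .
\]
Over all windows, the last terms add up to at most $G^2Z^2\Lambda\le G^2A/(\eta L)$. Now sum Lemma \ref{lem_window} over the late windows. The values of $F$ telescope to at most $F(x_{t_*})-F^*$, so \eqref{eq_early} gives
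\begin{equation}\label{eq_path}
    \sum_{t=1}^T\Vert\nabla F(x_t)\Vert^2\lesssim e^{3A}\,\frac{L\Delta+G^2}{\eta L}+\sum_I\Big(G^2+\frac{\xi_I^2}{|I|}\Big).
\end{equation}
We have enlarged the last sum to run over all windows, so its range is not random. Inequality \eqref{eq_path} holds for every participation sequence.

\paragraph{Taking the expectation.}
Since $B\pi_i\ge1/(\kappa M)$, we have $Z\le\kappa M\max_{i,t}|n_t^i-tB\pi_i|/\sqrt t$. Apply Lemma \ref{lem_max} with $\ell=t$ to the indicator that $i$ is in the current batch, and sum over the $NT$ pairs $(i,t)$. With $\beta=800\kappa^2M^2\tau$, this gives $\E e^{Z^2/\beta}\le4NT=e^\Lambda$. Condition \eqref{eq_step} implies $3A=12\eta LB\Lambda Z^2\le Z^2/(\beta\Lambda)$. By Jensen's inequality,
\[
    \E e^{3A}\le\big(\E e^{Z^2/\beta}\big)^{1/\Lambda}\le e .
\]

Next fix a window $I$ with first round $s$ and condition on $Y_1,\dots,Y_s$. This fixes $x_s$ and the vectors $b_i$. As a function of $Y_t$, the vector $\frac1B\sum_{i\in S_t}\nu_*^ib_i$ has norm at most $\kappa G$, and its stationary mean is
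\[
    \sum_{i=1}^N\pi_i\nu_*^ib_i=\frac1N\sum_{i=1}^Nb_i=0 .
\]
The Markov property and Lemma \ref{lem_max} give $\E\xi_I^2\lesssim\tau G^2|I|$. There are at most $T/m+1\lesssim\eta LT+1$ windows, so \eqref{eq_path} yields
\[
    \sum_{t=1}^T\E\Vert\nabla F(x_t)\Vert^2\lesssim\frac{L\Delta+G^2}{\eta L}+(\eta LT+1)\,\tau G^2 .
\]
By \eqref{eq_step}, $\tau G^2\le G^2/(\eta L)$. Dividing by $T$ proves the theorem. \qed

\subsection{Proof of Corollary \ref{cor_main}}

Here $\eta L\tau=cL/(q\sqrt T)$, so \eqref{eq_step} holds whenever $10^4cL\kappa^2N^2\log^2(4NT)\le\sqrt T$. This is true for all $T\ge T_0(c,L,\kappa,N)$, and for all $T\ge1$ if $c$ is small enough. For such $T$, Theorem \ref{thm_main} gives
\[
    \E\Vert\nabla F(\tilde x_T)\Vert^2\lesssim\Big(\frac{L\Delta+G^2}{cL}+cLG^2\Big)\frac{q\tau}{\sqrt T}.
\]
For $T<T_0$ we have $\eta\le c$ and $\nu_t^i\le T_0$ for $i\in S_t$. Lemma \ref{lem_growth} then gives $\Vert\nabla F(\tilde x_T)\Vert^2\le C_2/T$ with the crude choice $C_2=T_0H(x_1)^2e^{2cLT_0^2}$. \qed

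\section{Convergence analysis of vanilla FedAvg}\label{apx_fedavg}

\begin{proof}[Proof of Proposition \ref{prop_fedavg}]
    Cut $[T]$ into windows of $\lfloor1/(4\eta L)\rfloor$ rounds, of which the last may be shorter. There are at most $8\eta LT+1$ of them, and Lemma \ref{lem_window} applies to each with $v=1$. Condition on the chain up to the first round of a window $I$. The vector $\frac1B\sum_{i\in S_t}b_i$ has norm at most $G$ and stationary mean $\sum_i(\pi_i-\frac1N)b_i$. So Lemma \ref{lem_max} gives
    \[
        \frac{\E D_I^2}{|I|}\le3G^2\Big(1+1200\tau+|I|\,\big\Vert\pi-\tfrac1N\mathbf 1\big\Vert_1^2\Big).
    \]
    Summing Lemma \ref{lem_window} over the windows, taking expectations and dividing by $T$ completes the proof.
\end{proof}

\end{document}
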